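# EL-Clustering with General Bounds: Equitable Loads up to a Factor of 1 ± ε

Claude

*Autonomous unpublished manuscript*

## Abstract

When cluster centers are facilities, each of them needs a load that is neither too small nor too large. The *equitable load* (**EL**) clustering problem asks for a cheapest $k$-median solution under such constraints. Earlier polynomial-time constant-factor algorithms need every lower bound to be at most every upper bound, and in general they exceed the upper bounds by a factor of $2+\epsilon$. We allow each facility $i$ an arbitrary range $[L_i,U_i]$. We give a $\mathrm{poly}(1/\epsilon)$-approximation that opens at most $k$ facilities and meets every range up to a factor of $1\pm\epsilon$. It also applies to $k$-means. From it we derive a constant-factor approximation for $k$-median that respects arbitrary lower bounds exactly and violates the upper bounds by a constant factor. Finally, for uniform bounds, we improve the combination theorem of Dabas et al. in both cost and running time.

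## 1 Introduction

Clustering algorithms are often used to allocate people to services, and there a short total distance is not the only concern. A school or a clinic cannot run with too few users, and it cannot serve too many well. **EL** Clustering models this by bounding each cluster size from both sides.

Dabas et al. (2025) approach the problem by combining two solutions. One, $S_L$, satisfies the lower bounds. The other, $S_U$, satisfies the upper bounds up to a factor $\beta$. In $O(k^3+n)$ time they produce a solution of cost at most $7Cost(S_U)+2Cost(S_L)$ that respects the lower bounds and violates the upper bounds by a factor $\beta+1$. They leave two questions open: whether the additive 1 can be removed, and whether general bounds can be handled.

The second question arises whenever facilities differ in scale, since the minimum enrolment of a city school may exceed the capacity of a village school. Combining $S_L$ and $S_U$ cannot answer it. Take $k$ distant groups of $s=n/k$ co-located clients, each with three facilities of ranges $[1,1]$, $[n,n]$ and $[s,s]$. Facilities of the first kind give an optimal $S_L$, and those of the second an optimal $S_U$. A good solution needs the third kind.

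We therefore round a linear program that contains both sets of bounds. This handles arbitrary ranges and brings the violation arbitrarily close to 1.

**Organization of the Paper.** Section 2 defines the problem, Section 3 states the results, and Section 4 discusses related work. Section 5 outlines the main algorithm, and Section 6 presents and analyzes it. Section 7 concludes. Appendix A treats exact lower bounds, and Appendix B gives the improved combination algorithm.

## 2 Notation, Problem Statement, and Background

We are given $n$ clients $\mathcal C$ and a finite set of facilities $\mathcal F$ in a metric space $(P,c)$. After scaling, distances are integers. Let $p$ be a fixed positive integer. The case $p=1$ is $k$-median, and $p=2$ is discrete $k$-means.

> **EL Clustering with general bounds**
>
> **Input:** $(P,c,\mathcal C,\mathcal F,k)$ and integers $L_i\le U_i$ for $i\in\mathcal F$.
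>
> **Optimization:** minimize $Cost(S)=\sum_{j\in\mathcal C}c(j,\sigma(j))^p$ over $S=(\mathcal F',\sigma)$, where
> - $\mathcal F'\subseteq\mathcal F$ and $|\mathcal F'|\le k$;
> - $\sigma:\mathcal C\to\mathcal F'$ and $L_i\le|\sigma^{-1}(i)|\le U_i$ for all $i\in\mathcal F'$.

We assume that the instance is feasible and write OPT for its optimum. Without loss of generality $1\le L_i\le U_i\le n$. The bounds are *uniform* if all $L_i$ equal some $L$ and all $U_i$ equal some $U$.

We regard each client as one unit of divisible mass. Moving mass $a$ over distance $d$ costs $ad^p$. We use two standard facts.

**Fact 2.1.** For a fixed set of open facilities and integer load bounds, minimum-cost flow finds an integral assignment that costs no more than any fractional one.

**Fact 2.2.** Replacing $h$ consecutive moves by one direct move multiplies their total cost by at most $h^{p-1}$.

## 3 Our Results

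**Theorem 3.1.** *For every $\epsilon\in(0,1/2]$ and arbitrary bounds, a deterministic algorithm finds a solution with at most $k$ facilities and cost at most $(1/\epsilon)^{O(1)}\,\mathrm{OPT}$, in which every open facility $i$ has load between $\lfloor(1-\epsilon)L_i\rfloor$ and $\lceil(1+\epsilon)U_i\rceil$. The exponent depends only on $p$. The running time is polynomial in the input size and $1/\epsilon$.*

The lower bounds can be made exact at the price of a larger overload.

**Theorem 3.2.** *For $k$-median with arbitrary bounds, a polynomial-time algorithm finds a solution with at most $k$ facilities and cost $O(\mathrm{OPT})$, in which every open facility $i$ has load between $L_i$ and $230\,U_i$.*

To our knowledge, no polynomial-time constant-factor approximation was previously known for arbitrary bounds, with any constant violation. The table compares the $k$-median results, ignoring the rounding of loads to integers.

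| Result | Assumption | Load of facility $i$ | Factor |
|---|---|---|---|
| Dabas et al. (2025) | $\max_i L_i\le\min_i U_i$ | $[L_i,(2+\epsilon)U_i]$ | $\mathrm{poly}(1/\epsilon)$ |
| Gupta et al. (2022) | one side uniform, $2L_i\le U_i$ | $[L_i,(1+\epsilon)U_i]$ | $\mathrm{poly}(1/\epsilon)$ |
| Theorem 3.1 | none | $[(1-\epsilon)L_i,(1+\epsilon)U_i]$ | $\mathrm{poly}(1/\epsilon)$ |
| Theorem 3.2 | none | $[L_i,230U_i]$ | $O(1)$ |

We also strengthen the theorem of Dabas et al. in its own setting.

**Theorem 3.3.** *Let the bounds be uniform. Suppose $S_U$ has at most $k$ facilities and loads at most $\beta U$, where $\beta\ge1$, and $S_L$ has loads at least $L$. In $O(n+k\log k)$ time one can find a solution with at most $k$ facilities and loads in $[L,\beta U+L-1]$, such that every client $j$ satisfies*
$$c(j,\sigma(j))\le 3c(j,\sigma_U(j))+2c(j,\sigma_L(j)).$$

The cost is thus at most $3Cost(S_U)+2Cost(S_L)$ for $k$-median. By Cauchy–Schwarz, it is at most $15Cost(S_U)+10Cost(S_L)$ for $k$-means.

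## 4 Additional Related Work

Friggstad et al. (2016) treat facility location with general lower bounds and a uniform upper bound, violating both. Gupta et al. (2022) developed the combination approach for the case in which one side is uniform.

With upper bounds alone, Byrka et al. (2016) obtain violation $1+\epsilon$ for uniform capacities. Demirci & Li (2016) and Dai & Li (2026) obtain it for general capacities. These last two papers are technically the closest to Theorem 3.1. Like them, we use the round-or-cut method (Carr et al., 2000) and components with $O(1/\epsilon)$ centers. Treating nearly self-contained regions separately comes from Demirci & Li, and generating cuts by a local dynamic program on a tree appears in Dai & Li. We also use the filtering of Charikar et al. (1999) and ball growing in the style of Leighton & Rao (1999).

With lower bounds alone, Svitkina (2010), Ahmadian & Swamy (2012) and Li (2019) repair deficits through a reduction to capacitated facility location. Appendix A adapts that idea. Appendix B keeps the stars of Dabas et al. and dispenses with their dependency graph.

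## 5 High Level Idea of Our Algorithm

When there are only capacities, opening an extra facility never hurts feasibility. With general lower bounds it can, because a large facility may not find enough clients nearby. We deal with this by partitioning a fractional solution into *cells* of two kinds.

A *sealed* cell exchanges almost no mass with other cells. Small groups of sealed cells are solved by dynamic programming. If their local solutions are too expensive, we obtain an inequality that cuts off the fractional solution.

A *fluid* cell can afford to travel to a region with much more mass than its own. We round the facilities of fluid cells from small to large. Each one either leaves its mass in nearby buffers or finds enough mass there to open. Mass passes only from smaller facilities to larger ones, so the number of facilities does not grow.

The local solutions may use slightly more facilities than the linear program does. Fluid cells use slightly fewer, because we overload them by $1+\epsilon$. We declare just enough additional cells fluid to balance the two effects.

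## 6 Our Algorithm for EL Clustering

Assume that $1/\epsilon\ge100$ is an integer. We rescale $\epsilon$ at the end. Set
$$m=8/\epsilon,\qquad M=m/\epsilon,\qquad \eta=\frac{\epsilon^2}{96mM},\qquad \zeta=\frac{\eta}{4m}.$$
We write $A\lesssim B$ for $A\le\epsilon^{-O(1)}B$.

Given a cost guess $\Gamma$, consider the following constraints on $x_{ij},y_i\in[0,1]$, where $w_i=\sum_jx_{ij}$:
$$\sum_ix_{ij}=1,\quad x_{ij}\le y_i,\quad L_iy_i\le w_i\le U_iy_i,\quad \sum_iy_i\le k,\quad \sum_{i,j}x_{ij}c(i,j)^p\le\Gamma. \tag{LP}$$
Fix a feasible $(x,y)$. We either round it at cost $\lesssim\Gamma$, or find an inequality that it violates and all integral solutions satisfy. If $w_i>0$, the *size* of $i$ is $\ell_i=w_i/y_i\in[L_i,U_i]$.

### 6.1 Constructing the cells

We partition the disjoint union of $\mathcal C$ and $\mathcal F$ into *cells*. Each cell contains a client and has a center in $P$, from which its distances are measured. Let $[q]$ be the cell containing $q$, and put $w_j=1$ for clients.

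For a cell $v$, let $n_v$ be its number of clients. Let $w(v)$ and $y(v)$ be the sums of $w_i$ and $y_i$ over its facilities, and let $\mathrm{vol}(v)=n_v+w(v)$. For distinct cells, let $z(u,v)$ be the total $x$-weight of the pairs with one end in each. Note that $\sum_uz(u,v)\le\mathrm{vol}(v)$. We extend this notation additively to sets of cells.

A partition is *compact* if $\sum_qw_q\,c(q,[q])^p\lesssim\Gamma$. By Fact 2.2, a compact partition satisfies
$$\sum_{i,j}x_{ij}\big(c(i,[j])^p+c(j,[i])^p\big)\lesssim\Gamma,\qquad \sum_{\{u,v\}}z(u,v)c(u,v)^p\lesssim\Gamma. \tag{1}$$
A round of merges preserves compactness if $\sum_u\mathrm{vol}(u)\,c(u,\text{new center of }u)^p\lesssim\Gamma$.

Call $v$ *sealed* if $\sum_uz(u,v)\le\eta\,\mathrm{vol}(v)$. Since $|w(v)-n_v|\le\sum_uz(u,v)$, a sealed cell satisfies
$$\mathrm{vol}(v)\le3n_v,\qquad |w(v)-n_v|\le\epsilon n_v. \tag{2}$$
Let $R(v)$ be the least $r$ such that the cells within distance $r$ of $v$ have total volume at least $m\,\mathrm{vol}(v)$. If there is no such $r$, let $R(v)=\infty$. Put $\phi(v)=\mathrm{vol}(v)R(v)^p$.

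**Lemma 6.1.** *One can compute a compact partition, and mark some pairs $(i,j)$ as long, so that:*

*(a) $y(v)\ge1/2$ for every cell $v$;*

*(b) for every cell $v$, the long pairs with $j\in v$ have $x$-weight at most $\epsilon\,\mathrm{vol}(v)$;*

*(c) for every $i$ with $w_i>0$, the pairs $(i,j)$ that are not long and have $\mathrm{vol}([j])<\ell_i/4$ have weight at most $w_i/4$;*

*(d) $\sum_{v\text{ not sealed}}\phi(v)\lesssim\Gamma$.*

*Proof.* We proceed in three rounds. Once established, (a)–(c) survive the merging of cells.

*Round 1: filtering.* Let $r_j^p=2\sum_ix_{ij}c(i,j)^p$. Scan the clients by nondecreasing $r_j$, and make $j$ a center if every earlier center is farther than $2r_j$ from it. Put each client and facility in the cell of its nearest center.

Every client has $c(j,[j])\le2r_j$, and $c(i,[i])\le c(i,j)+2r_j$ for all $i,j$. Hence the partition is compact. The facilities within $r_j$ of a center $j$ belong to its cell. By Markov's inequality they serve at least half of $j$, which gives (a).

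*Round 2: greedy merging.* For each cell $u$ from Round 1, let
$$r_u^p=\frac{1}{\epsilon\,\mathrm{vol}(u)}\sum_{j\in u}\sum_ix_{ij}c(i,u)^p.$$
Facility $i$ *reaches* $u$ if $c(i,u)\le r_u$. A pair $(i,j)$ with $j\in u$ is long if $i$ does not reach $u$. Markov's inequality gives (b).

Repeatedly choose the facility that reaches the largest total volume of unmerged cells, and merge those cells into one centered at that facility. Stop when no unmerged cell is reached. Compactness is preserved, since $\sum_u\mathrm{vol}(u)r_u^p\lesssim\Gamma$ by (1).

Fix $i$, and consider the cells it reaches that end up in merged cells of volume below $\ell_i/4$. They were all unmerged when the first merged cell of volume below $\ell_i/4$ was chosen. By the greedy rule, their total volume is below $\ell_i/4$. As $x_{ij}\le y_i$, their clients send at most $y_i\ell_i/4=w_i/4$ to $i$. This gives (c).

*Round 3: removing balls.* Let $X$ initially contain all cells from Round 2. For $v\in X$, let $B(v,r)$ be the set of cells of $X$ within distance $r$ of $v$. Such a ball $B$ is *removable* if
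$$\mathrm{vol}(B)<m\,\mathrm{vol}(v)\quad\text{and}\quad z(B,X\setminus B)\le\zeta\,\mathrm{vol}(v).$$
While some $v$ has a removable ball, let $r(v)$ be the least radius of one, and delete that ball from $X$. It becomes a single cell centered at $v$, which we call a *group*.

For each $v$ left in $X$ at the end, let $r(v)$ be the least $r$ with $\mathrm{vol}(B(v,r))\ge m\,\mathrm{vol}(v)$. It exists, since otherwise $X$ itself would be removable.

In both cases, with $X$ as it was when $r(v)$ was defined, every ball $B(v,r)$ with $r<r(v)$ has volume below $m\,\mathrm{vol}(v)$ and boundary above $\zeta\,\mathrm{vol}(v)$. Put $\gamma=\zeta/(2m)$. We claim the following for $0<D\le r(v)$.

> $(*)$ The pairs of cells of $X$ that are at least $\gamma D$ apart, and have an end at distance less than $D$ from $v$, have total $z$-weight at least $\zeta\,\mathrm{vol}(v)/2$.

Indeed, choose $r$ uniformly in $[0,D)$. The pairs with an end at distance less than $D$ from $v$ have total weight below $m\,\mathrm{vol}(v)$. A pair closer than $\gamma D$ is cut by $B(v,r)$ with probability at most $\gamma$. So such pairs contribute at most $\zeta\,\mathrm{vol}(v)/2$ to the expected boundary, and $(*)$ follows.

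For a group $G$ centered at $v$, apply $(*)$ with $D=r(v)$. It shows that $\mathrm{vol}(G)r(v)^p\lesssim\sum z(u,u')c(u,u')^p$, summed over the pairs touching $G$. A pair touches at most two groups, so the new partition is compact by (1).

Next consider the cells left in $X$. For $D$ an integer power of two, let $X_D$ contain those with $r(v)\in[2D,4D)$. Choose a maximal $I\subseteq X_D$ with pairwise distances at least $2D$. Each member of $X_D$ is at distance less than $2D\le r(v)$ from some $v\in I$, so $\mathrm{vol}(X_D)\le m\,\mathrm{vol}(I)$. The open balls of radius $D$ around the members of $I$ are disjoint, so $(*)$ gives
$$\mathrm{vol}(X_D)\le\frac{4m}{\zeta}\sum_{c(u,u')\ge\gamma D}z(u,u').$$
Multiply by $(4D)^p$ and sum over $D$. Each pair contributes a geometric series over $D\le c(u,u')/\gamma$. Since $R(v)\le r(v)$, we obtain $\sum_{v\in X}\phi(v)\lesssim\Gamma$.

Finally, let $G$ be a group that is not sealed. Its $z$-weight to the cells that remained after its removal is at most $\zeta\,\mathrm{vol}(G)$. Hence more than $\eta\,\mathrm{vol}(G)/2$ goes to earlier groups. In the final partition, put
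$$Z_G=\sum_uz(G,u)c(G,u)^p,\qquad r^p=\frac{4Z_G}{\eta\,\mathrm{vol}(G)}.$$
By Markov's inequality, more than $\eta\,\mathrm{vol}(G)/4$ goes to earlier groups $H$ within distance $r$. Each of them has $z(G,H)\le\zeta\,\mathrm{vol}(H)$, so their total volume exceeds $m\,\mathrm{vol}(G)$. Thus $\phi(G)\le4Z_G/\eta$. Summing over $G$ and using (1) proves (d). □

### 6.2 Choosing the fluid cells

Let $\rho(v)$ be the least radius around $v$ that contains $m$ cells, counting $v$. If there are fewer than $m$ cells, let $\rho(v)=\infty$. Join $u$ and $v$ when $c(u,v)<\max(\rho(u),\rho(v))/m$, and consider the *components* of this graph.

Let $\mathrm{out}(v)$ be the $z$-weight from $v$ to other components. Define
$$q_v=\frac{16M\,\mathrm{out}(v)}{\epsilon^2n_v}\ \text{ if $v$ is sealed},\qquad q_v=0\ \text{ otherwise},\qquad t=\Big\lfloor\sum_vq_v\Big\rfloor.$$
By (2), $q_v\le48M\eta/\epsilon^2=1/(2m)$.

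The set $\Phi$ of *fluid* cells is the union of the cells that are not sealed and the $t$ cells with smallest $\phi$. A *unit* is a nonempty set obtained from a component by deleting its fluid cells.

**Lemma 6.2.** *Every component has fewer than $m$ cells, and $\sum_{v\in\Phi}\phi(v)\lesssim\Gamma$.*

*Proof.* If there are fewer than $m$ cells, they form one component and $t=0$, so Lemma 6.1(d) suffices. Assume otherwise.

Suppose some $m$ cells are connected, and let $v$ have the largest $\rho$ among them. All of them lie within $(m-1)\rho(v)/m<\rho(v)$ of $v$, a contradiction.

It remains to bound the $t$ smallest values of $\phi$. Let $\psi(v)=\mathrm{vol}(v)\rho(v)^p$ and $A_\tau=\{v:\psi(v)\le\tau\}$. Let $N_\tau$ be the number of cells with $\phi\le2^p\tau$. We claim that $N_\tau\ge|A_\tau|/(2m)$.

For $v\in A_\tau$, let $u(v)$ have least volume among $m$ cells within $\rho(v)$ of $v$, one of which is $v$. Then $R(u(v))\le2\rho(v)$, so $\phi(u(v))\le2^p\tau$. Split the cells with a common $u(v)$ into batches of size $m$ and at most one smaller batch. Charge the smaller batch to $u(v)$.

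In a full batch, let $v^\circ$ have the largest $\rho$ and $v'$ the least volume. The batch has diameter at most $2\rho(v^\circ)$, so $\phi(v')\le2^p\psi(v^\circ)\le2^p\tau$. Charge the batch to $v'$. No cell is charged more than twice, which proves the claim.

Hence $N_\tau\ge\sum_{v\in A_\tau}q_v$. The $t$ smallest values of $\phi$ therefore sum to
$$2^p\int_0^\infty(t-N_\tau)^+\,d\tau\le2^p\int_0^\infty\sum_{v\notin A_\tau}q_v\,d\tau=2^p\sum_vq_v\psi(v).$$
If $u$ and $v$ lie in different components, then $\rho(v)\le m\,c(u,v)$. So the last sum is $\lesssim\Gamma$ by (1) and (2). □

We now start moving mass. First send $x_{ij}$ from each client $j$ to each facility $i$, so that $i$ holds $w_i$.

### 6.3 Opening facilities in the units

Let $K$ be a unit, and let $T$ be a minimum spanning tree on its cells. A *local solution* consists of:

- a set of facilities in the cells of $K$, with integer loads $a_i\in[L_i,U_i]$;
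- integer supplies $s_v$ for $v\in K$, with $|s_v-n_v|\le\epsilon n_v$ and $\sum_vs_v=\sum_ia_i$.

Its *count* is its number of facilities. For $e\in T$, let $f_e$ be the total supply minus the total load on one side of $e$. The *cost* of the local solution is
$$\sum_ia_i\,c(i,[i])^p+\sum_{e\in T}|f_e|\,c(e)^p.$$
Let $g_K(h)$ be the least cost with count $h$.

These values can be computed in polynomial time. A knapsack dynamic program gives, for each cell, the cheapest way to achieve each count and total load. We then combine these tables along $T$, using as the state the count and the net supply of a subtree. Total loads and supplies are at most $2n$.

With the partition fixed, the following are linear functions of $x$:
$$\Lambda_K=\sum_{i:[i]\in K}w_i\,c(i,[i])^p+m\sum_{\{u,v\}\subseteq K}z(u,v)c(u,v)^p,\qquad \delta_K=\sum_{v\in K}\sum_{u\notin K}\frac{z(u,v)}{\epsilon n_v}.$$
Define
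$$Q_K=\mathrm{conv}\big(\{(h,g_K(h),0):g_K(h)<\infty\}\cup\{(0,0,1)\}\big)+\mathbb R^3_{\ge0}.$$

**Lemma 6.3.** *Every integral feasible solution satisfies $(y(K),\Lambda_K,\delta_K)\in Q_K$.*

*Proof.* This is clear if $\delta_K\ge1$. Otherwise take the solution's facilities in $K$, with their loads. Let $s_v$ count the clients of $v$ served in $K$, together with the clients outside $K$ served in $v$. Then $\sum s_v=\sum a_i$, and $|s_v-n_v|\le\sum_{u\notin K}z(u,v)<\epsilon n_v$. So this is a local solution of count $y(K)$.

Each $|f_e|$ is at most the $z$-weight between the two sides of $e$. The path in $T$ from $u$ to $v$ has fewer than $m$ edges, each of length at most $c(u,v)$. Hence the cost is at most $\Lambda_K$. □

If our fractional point fails this condition for some unit, we return a violated facet of $Q_K$ as a cut. Assume from now on that it passes.

All cells of a unit are sealed, so $\delta_K\le3m\eta/\epsilon=\epsilon/(32M)$. Discard $(0,0,1)$ from the convex combination and normalize. This gives a distribution on local solutions with
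$$\text{mean count}\le\frac{y(K)}{1-\delta_K},\qquad \text{mean cost}\le2\Lambda_K. \tag{3}$$
Compactness and (1) give $\sum_K\Lambda_K\lesssim\Gamma$.

To *thin* a local solution, consider each cell in turn. If it has $h_v$ open facilities, close the $\lfloor3\epsilon h_v\rfloor$ least loaded ones, and scale up the others to preserve the cell's total load. Loads and cost grow by a factor of at most $1/(1-3\epsilon)$.

**Lemma 6.4.** *Given a distribution on local solutions with mean count at most $\kappa$ and mean cost $Z$, one can find a local solution, possibly thinned, of cost $\lesssim Z$ and count at most $\kappa+1/2$. If $\kappa\ge M$, its count is at most $(1-\epsilon)\kappa$.*

*Proof.* If $\kappa<M$, Markov's inequality shows that the count is at most $\kappa+1/2$ with probability at least $1/(2M+1)$. Take the cheapest such solution.

If $\kappa\ge M$, the count is at most $(1+\epsilon)\kappa$ with probability at least $\epsilon/2$. Thin the cheapest such solution. Its count becomes at most $(1-3\epsilon)(1+\epsilon)\kappa+m\le(1-\epsilon)\kappa$. □

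Call $K$ *large* if $y(K)\ge M$, and *small* otherwise. For a large unit, apply Lemma 6.4 with $\kappa=y(K)/(1-\delta_K)$. The resulting count is at most $y(K)$.

For the small units together, minimize the total mean cost of their distributions without increasing the total mean count. This linear program has one constraint per unit and one more. At an optimal vertex, all units but at most one are therefore supported on a single solution. Apply Lemma 6.4 to the exception. By (3), the small units use at most
$$\frac12+\sum_{K\text{ small}}\big(y(K)+2M\delta_K\big) \tag{4}$$
facilities. The chosen local solutions of all units have total cost $\lesssim\Gamma$.

To serve a unit, gather the mass $w(v)$ at the center of each of its cells $v$. Decompose the chosen local solution into paths from supplies to facilities. Multiply the flow on the paths starting at $v$ by $w(v)/s_v$.

### 6.4 Opening facilities in the fluid cells

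We now process the facilities with $w_i>0$ that lie in fluid cells. Some of their mass will be left at cell centers as *deposits*. Put $b_i=(1+\epsilon)\ell_i$. Every facility opened here receives exactly $b_i$.

**Step 1: Discarding facilities.** Call a pair $(i,j)$ *lost* if it is long or $[j]\notin\Phi$. If the lost pairs of $i$ carry at least $w_i/2$, discard $i$. Deposit its mass at the cells $[j]$ of those pairs, in proportion to $x_{ij}$. Cells outside $\Phi$ are sealed, so by Lemma 6.1(b) each cell $v$ receives at most $2(\epsilon+\eta)\mathrm{vol}(v)\le4\epsilon\,\mathrm{vol}(v)$.

**Step 2: Choosing anchors.** By Lemma 6.1(c), each remaining $i$ draws at least $w_i/4$ from clients in fluid cells of volume at least $\ell_i/4$. The nearest such cell is the *anchor* of $i$. Move the mass of $i$ there.

Let $Z_v=\sum w_i\,c(i,v)^p$, summed over the facilities anchored at $v$. Then
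$$\sum_vZ_v\le4\sum_{i,j}x_{ij}c(i,[j])^p\lesssim\Gamma.$$
Discard the facilities anchored at $v$ that have $c(i,v)^p>Z_v/(\epsilon\,\mathrm{vol}(v))$. Their mass is at most $\epsilon\,\mathrm{vol}(v)$, and it stays at $v$ as a deposit. Let $I_v$ be the set of those that remain.

**Step 3: Rounding at each anchor.** Find a vertex $\xi\in[0,1]^{I_v}$ that minimizes $\sum\xi_i$ subject to
$$\sum_{i\in I_v}\xi_ib_i=\sum_{i\in I_v}w_i,\qquad \sum_{i\in I_v}\xi_ib_i\,c(i,v)^p\le Z_v.$$
The point $\xi_i=y_i/(1+\epsilon)$ is feasible. Allot mass $\xi_ib_i$ to $i$, and open the facilities with $\xi_i=1$. At most two coordinates per anchor are fractional.

**Step 4: Rounding through buffers.** Give every cell $u$ an empty buffer of capacity $\epsilon\,\mathrm{vol}(u)$. Process all fractional facilities by nondecreasing $b_i$. For $i$ anchored at $v$, consider the buffers within distance $R(v)$ of $v$. Their total capacity is at least $\epsilon m\,\mathrm{vol}(v)=8\,\mathrm{vol}(v)\ge b_i$.

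- If they hold at least $(1-\xi_i)b_i$, withdraw that amount and open $i$.
- Otherwise put the mass $\xi_ib_i$ into them. It fits, because their total content stays below $b_i$.

At the end, the contents of the buffers become deposits.

**Step 5: Returning the deposits.** Each cell $v$ now has a deposit of at most $6\epsilon\,\mathrm{vol}(v)$. Distribute it over the clients $j$ in proportion to $\mathbf 1[j\in v]+\sum_{i\in v}x_{ij}$. These weights sum to $\mathrm{vol}(v)$ over $j$, and to 2 over $v$. Hence each client receives at most $12\epsilon$. We finish with the following lemma, applied with $\theta=12\epsilon$.

**Lemma 6.5.** *Suppose the mass of the clients is sent directly to facilities and to clients, at total cost $Z$. Suppose facility $i$ receives $a_i$, and each client receives at most $\theta<1$. Then there is a fractional assignment with loads in $[a_i,a_i/(1-\theta)]$ and cost at most $Z/(1-\theta^{1/p})^p$.*

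*Proof.* Forward any mass arriving at a client in the same proportions as that client's own mass, and repeat. By induction, each client sends at most $\theta^h$ in round $h=0,1,\dots$. That round costs at most $\theta^hZ$ and delivers at most $\theta^ha_i$ to $i$. Round 0 delivers exactly $a_i$, so the load bounds follow. By Minkowski's inequality, the $p$th root of the final cost is at most $\sum_h(\theta^hZ)^{1/p}$. □

### 6.5 Analysis

We bound, in turn, the loads, the number of facilities, the cost and the running time.

**Lemma 6.6.** *Every open facility $i$ has fractional load in $[(1-2\epsilon)L_i,(1+21\epsilon)U_i]$.*

*Proof.* A facility opened in Section 6.4 receives $b_i\in[L_i,(1+\epsilon)U_i]$.

In a unit, a facility starts with a load in $[L_i,U_i]$. Thinning multiplies it by a factor in $[1,1/(1-3\epsilon)]$. By (2), the factors $w(v)/s_v$ lie between $\frac{1-\epsilon}{1+\epsilon}$ and $\frac{1+\epsilon}{1-\epsilon}$.

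Lemma 6.5 multiplies every load by a factor in $[1,1/(1-12\epsilon)]$. The claim follows from $\frac{1-\epsilon}{1+\epsilon}\ge1-2\epsilon$ and $\frac{1+\epsilon}{1-16\epsilon}\le1+21\epsilon$. □

**Lemma 6.7.** *At most $k$ facilities are opened.*

*Proof.* In Step 4, give the mass allotted to $i$ a credit of $1/b_i$ per unit, which is $\xi_i$ in total. A facility $i$ that opens consumes mass $b_i$, all of which has credit at least $1/b_i$ per unit. So it consumes at least one credit. By Lemma 6.1(a), the number of facilities opened in fluid cells is therefore at most
$$\sum_i\xi_i\le\frac{y(\Phi)}{1+\epsilon}\le y(\Phi)-\frac{\epsilon}{4}|\Phi|.$$

Now consider the terms $2M\delta_K$ in (4). At most $|\Phi|$ units come from components that meet $\Phi$, and each has $2M\delta_K\le\epsilon/16$. Any other unit is a whole component, so $2M\delta_K=\frac{\epsilon}{8}\sum_{v\in K}q_v$. These units contribute at most $\frac\epsilon8(t+1)\le\frac\epsilon8(|\Phi|+1)$.

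Large units use at most $y(K)$ facilities each. The total count is thus an integer that is at most
$$k-\frac\epsilon4|\Phi|+\frac\epsilon{16}|\Phi|+\frac\epsilon8(|\Phi|+1)+\frac12<k+1.\qquad\square$$

**Lemma 6.8.** *The fractional assignment has cost $\lesssim\Gamma$.*

*Proof.* Before Lemma 6.5 is applied, each piece of mass makes at most $m+O(1)$ moves. By Fact 2.2, it suffices to bound the total cost of these moves.

The initial move costs at most $\Gamma$. Gathering mass in the units, Step 1 and Step 5 cost $\lesssim\Gamma$, by compactness and (1). The moves inside a unit cost at most twice as much as its chosen local solution. Steps 2 and 3 cost at most $2\sum_vZ_v$.

In Step 4, a facility anchored at $v$ causes cost at most
$$b_i\big(R(v)^p+c(i,v)^p\big)\le8\phi(v)+8Z_v/\epsilon.$$
Anchors are fluid, and each has at most two such facilities. By Lemma 6.2, these costs sum to $\lesssim\Gamma$. Finally, Lemma 6.5 loses a factor that depends only on $p$. □

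**Lemma 6.9.** *In polynomial time, one can find $\Gamma\le2\,\mathrm{OPT}$ and a point of (LP) for which no cut is returned.*

*Proof.* Try $\Gamma=0,1,2,4,\dots$ in order, and run the ellipsoid method on (LP) for each value (Grötschel et al., 1988). Whenever a queried point satisfies (LP), construct its units and test the conditions of Lemma 6.3. Stop if all of them hold, and otherwise return the cut.

Each call takes polynomial time. The coefficients of a cut depend only on the instance, $\epsilon$, the partition and the unit, so their encoding length is polynomially bounded. If $\Gamma\ge\mathrm{OPT}$, an optimal solution satisfies (LP) and every cut. The method then cannot report infeasibility, so it stops at a point that passes. □

The open facilities are computed from this point in polynomial time. To prove Theorem 3.1, run the algorithm with a parameter $\epsilon'=\Theta(\epsilon)$ such that $21\epsilon'\le\epsilon$. Then apply Lemmas 6.6–6.9 and Fact 2.1.

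## 7 Conclusion and Future Work

We gave constant-factor approximations for **EL** Clustering with no assumption relating the bounds of different facilities. One meets both bounds up to a factor of $1\pm\epsilon$. The other meets the lower bounds exactly, with a constant overload.

We have not obtained exact lower bounds together with overload $1+\epsilon$ for general ranges, and this is the main remaining question. We have also not optimized the exponent in Theorem 3.1 or the constant in Theorem 3.2.

## A Respecting general lower bounds exactly

We prove Theorem 3.2, so $p=1$ throughout. In *universal facility location*, splittable demands in a metric space are assigned to facilities. Facility $v$ charges $f_v(s)$ for load $s$, where $f_v$ is nonnegative, nondecreasing and possibly infinite. The goal is to minimize the charges plus the assignment cost. Mahdian & Pál (2003) give a polynomial-time approximation with factor at most 8. We use it for explicitly tabulated step functions.

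Section 6 gives a set $V$ of $k'\le k$ facilities, which we call *nodes*. It also gives a fractional assignment of cost $O(\mathrm{OPT})$ with loads $\mu_v\in[0.9L_v,1.1U_v]$. By Fact 2.1 applied to tenths of clients, we may take each $\mu_v$ to be a multiple of $1/10$. Move all mass to the nodes.

Let $R_v$ be the least radius around $v$ that contains mass $2\mu_v$, or $\infty$ if there is none. Write $L(A)$ and $U(A)$ for the sums of the bounds over a set $A$. A node $v$ has three kinds of *options*.

| Option | Requirement $d_v$ | Price | Excess |
|---|---|---|---|
| Keep $v$ | $L_v$ | $0$ | $0$ |
| Dissolve $v$ | $0$ | $\mu_vR_v$ | $0$ |
| Replace $v$ by $A$ | $L(A)$ | $\mu_v\max_{i\in A}c(v,i)$ | $\lvert A\rvert-1$ |

A replacement set $A\subseteq\mathcal F$ must satisfy $L(A)\le L_v$ and $U(A)\ge\mu_v/54$.

A *plan* chooses one option for each node. It delivers mass $d_v$ to each $v$, taking at most $\mu_u$ from each $u$. Its cost is the sum of the prices and the delivery cost.

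**Lemma A.1.** *Given radii $r_v$ for $v\in V'\subseteq V$, one can select $I\subseteq V'$ such that the balls of radius $r_v$ around the nodes $v\in I$ are disjoint, and $\sum_{v\in V'\setminus I}\mu_vR_v\le2\sum_{v\in V'}\mu_vr_v$.*

*Proof.* First reject the nodes with $R_v\le2r_v$. Scan the rest by nonincreasing $r_v$. If $v$ has not been rejected, select it, and reject the unscanned nodes within $2r_v$ of it. This makes the selected balls disjoint.

Since $R_v>2r_v$, the nodes rejected by $v$ have total mass below $\mu_v$. Each such node $u$ lies within $2r_v$ of the heavier node $v$, so $R_u\le2r_v$. Together they contribute at most $2\mu_vr_v$. □

**Lemma A.2.** *There is $h\in\{0,\dots,k'\}$ such that some $h$ nodes have $\sum\mu_vR_v=O(\mathrm{OPT})$, and some plan has cost $O(\mathrm{OPT})$ and total excess at most $E/27$, where $E=k-k'+h$.*

*Proof.* Fix an optimal solution. Let $r_v$ be twice the average, over the mass at $v$, of the distance from $v$ to the optimal facility of that mass. Then $\sum\mu_vr_v=O(\mathrm{OPT})$. By Markov's inequality, the set $A_v^*$ of optimal facilities within $r_v$ of $v$ has $U(A_v^*)\ge\mu_v/2$.

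Apply Lemma A.1 to $V$, and dissolve the $h=k'-|I|$ nodes outside $I$. For $v\in I$, let $A_v$ consist of the $\lceil|A_v^*|/27\rceil$ members of $A_v^*$ with the largest upper bounds. Then $U(A_v)\ge\mu_v/54$. Replace $v$ by $A_v$ if $L(A_v)\le L_v$, and keep $v$ otherwise.

The sets $A_v^*$ for $v\in I$ are disjoint and nonempty. The total excess is therefore at most $\sum_{v\in I}(|A_v^*|-1)/27\le E/27$.

In either case $d_v\le L(A_v)$, so the requirement can be met with the mass that the optimum assigns to $A_v$. These supplies are disjoint for different $v$. Route each piece from its node to its client, then to its optimal facility, and then to $v$. Since $d_v\le L_v\le2\mu_v$, the total cost is $O(\mathrm{OPT})$. □

**Finding a plan.** Guess $h$, and guess the least $G\in\{2^a/1000:a=0,1,\dots\}$ that bounds the cost of this plan. Add a charge of $\lambda=216G/E$ per unit of excess to each price. If $E=0$, forbid positive excess instead.

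Create a universal facility location instance with demand $L_v$ at each node $v$. Let $f_v(s)$ be the least augmented price of an option with $\mu_v+L_v-d_v\ge s$. To tabulate $f_v$, use a knapsack dynamic program that maximizes $U(A)$ for each radius, cardinality and value of $L(A)$.

A plan gives a solution of this instance of no greater augmented cost, in which $v$ additionally serves $L_v-d_v$ of its own demand. Conversely, fix the options used by a solution. By the triangle inequality, some cheapest assignment has each $v$ serve as much of its own demand as its capacity $\mu_v+L_v-d_v$ allows. Cancelling $L_v-d_v$ of this service leaves a plan.

The optimum of the instance is at most $G+\lambda E/27=9G$. We therefore find a plan of cost at most $72G$ and excess at most $72G/\lambda=E/3$. Its cost is $O(\mathrm{OPT})$. This includes the case $\mathrm{OPT}=0$, where the cost is a multiple of $1/10$ and is at most $0.072$.

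**Opening facilities.** Apply Lemma A.1 to the replaced nodes, with the radii of their replacement sets. Let $D$ be the union of the rejected nodes, the dissolved nodes, and the $h$ nodes with least $\mu_vR_v$. Then $|D|\ge h$ and $\sum_{v\in D}\mu_vR_v=O(\mathrm{OPT})$.

Cancel the deliveries to $D$. Let $e_v\le\mu_v$ be the mass of $v$ that the remaining deliveries do not use.

1. For a kept node $v\notin D$, open $v$ with load $L_v+e_v\le2.1U_v$.
2. For a replaced node $v\notin D$, open each $i\in A$ with load $L_i+e_vU_i/U(A)\le55U_i$. These replacement sets are disjoint. The moves cost at most a constant times the price of the option.
3. Give each node $u\in V$ a buffer of capacity $3\mu_u/4$. Process $v\in D$ by nondecreasing $\mu_v$, using the buffers within $R_v$, whose total capacity is at least $3\mu_v/2$. If their content plus $e_v$ is at least $3\mu_v/2$, open $v$ with load $3\mu_v/2\in[L_v,2.1U_v]$. Otherwise put $e_v$ into them. The cost is $O(\mu_vR_v)$.

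In item 3, give the mass $e_v$ a credit of $2/(3\mu_v)$ per unit. As in Lemma 6.7, every opening consumes at least one credit, so at most $2|D|/3$ facilities open. The total count is at most
$$k'-|D|+\frac E3+\frac{2|D|}3\le k'+\frac{k-k'}3\le k.$$

A facility is used at most once as a node and at most once in a replacement set. If both happen, we add the two loads. Every load then lies in $[L_i,57.1U_i]$.

Return the content of each buffer $u$ to the clients, in proportion to their original assignment to $u$. This costs $O(\mathrm{OPT})$, and each client receives at most $3/4$. Lemma 6.5 gives loads in $[L_i,230U_i]$ at cost $O(\mathrm{OPT})$, and Fact 2.1 makes the assignment integral.

There are polynomially many guesses $(h,G)$. We output the cheapest result that has at most $k$ facilities. This proves Theorem 3.2. □

## B A cheaper and faster combination for uniform bounds

We prove Theorem 3.3. Let $\mathcal F_U$ and $\mathcal F_L$ be the facilities that serve clients in $S_U$ and $S_L$. Put $a_j=c(j,\sigma_U(j))$, $b_j=c(j,\sigma_L(j))$ and $B=\lfloor\beta U\rfloor\ge L$.

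**Forming pools.** For $u\in\mathcal F_U\cap\mathcal F_L$, let $\pi(u)=u$. For any other $u\in\mathcal F_U$, let $\pi(u)=\sigma_L(j)$, where $j$ minimizes $a_j+b_j$ among the clients of $u$. In both cases,
$$c(u,\pi(u))\le a_j+b_j\quad\text{for every }j\in\sigma_U^{-1}(u). \tag{5}$$
Each $i\in\mathcal F_L$ has a *pool*, which initially contains the clients with $\pi(\sigma_U(j))=i$.

While some pool $i$ has between 1 and $L-1$ clients, move into it a client $j$ from another pool with $\sigma_L(j)=i$. Such a client exists because $|\sigma_L^{-1}(i)|\ge L$.

A client can only move to the pool of $\sigma_L(j)$, so it moves at most once. At the end, every nonempty pool has at least $L$ clients. A pool that ever received a client has exactly $L$.

**Serving pools.** If pool $i$ has exactly $L$ clients, assign them to $i$.

If it has more, all of them are original members. List them by nondecreasing $c(\sigma_U(j),i)$, keeping the clients of each facility of $S_U$ consecutive. Cut the list into blocks of size $B$, except that the last block may be shorter. If the last block has fewer than $L$ clients, merge it with the preceding one. Assign each block to the $S_U$-facility of its first client.

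**Analysis.** All loads lie in $[L,B+L-1]$. The first clients of different blocks are at least $B$ positions apart, so their facilities are distinct. Different pools also open distinct facilities, because $\pi(i)=i$ for $i\in\mathcal F_U\cap\mathcal F_L$. An initially empty pool stays empty, so pool $i$ opens at most $|\pi^{-1}(i)|$ facilities. The total is at most $k$.

A client that moved travels distance $b_j$. Any other client $j$, with $u=\sigma_U(j)$, is assigned to a facility that is no farther from $\pi(u)$ than $u$ is. By (5), its distance is at most
$$a_j+2c(u,\pi(u))\le3a_j+2b_j.$$

Computing $\pi$ takes $O(n)$ time. So do the moves, if we keep a queue of the pools that are too small and, for each $i$, a list of its $S_L$-clients in other pools. Sorting the facilities of $\mathcal F_U$ takes $O(k\log k)$ time. This proves Theorem 3.3. □
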